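# How many parameter settings does it take to train a Parameterized Quantum Circuit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a parameterized quantum circuit (PQC) costs runs of the circuit, and it costs distinct parameter settings at which those runs are made. Dolzhkov, Ghandchi and Theis showed that a single setting is enough for a countable family of circuits if runs are free, whereas exponentially many runs may be needed if settings are free.

We determine the whole trade-off between these extremes, up to subexponential factors, for families of subexponential description length. With $n$ parameters, the worst-case number of runs goes from $3^n$, when settings are free, to $16^n$, when only subexponentially many are allowed. With amplitude estimation it goes from $(2.125\ldots)^n$ to $4^n$. For the family of all circuits, even exact evaluation needs exponentially many settings. There, randomization helps: about $2.5^n$ evaluations suffice, although there are $3^n$ unknown Fourier coefficients and deterministic algorithms need $\Omega(3^n)$.

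## 1 Introduction

In hybrid quantum-classical computing, a classical algorithm loads parameters into a circuit, runs it a number of times, and moves on to other parameters. Dolzhkov, Ghandchi and Theis [1] compared two ways of looking at this loop. A *sample query* returns the outcome of one run, and an *evaluation query* returns the exact expectation value. They proved that one random evaluation query identifies a circuit in any countable family, and they gave a family of simple circuits whose training takes exponentially many sample queries.

An evaluation query amounts to infinitely many sample queries at one setting. So their two theorems concern the two ends of a trade-off, and we ask: *what is the exchange rate between settings and runs?*

We keep the model of [1]. A PQC applies to a fixed state a sequence of fixed quantum operations, interleaved with gates $e^{-\pi i x_jH_j}$, $j=1,\dots,n$, where the $H_j$ are Hermitian and $H_j^2=I$. It then measures an observable with eigenvalues $\pm1$. The number of qubits is arbitrary. Let $\mathcal F_n$ be the set of the resulting expectation value functions $f\colon\mathbb T^n\to[-1,1]$, where $\mathbb T=\mathbb R/\mathbb Z$. It lies in the $3^n$-dimensional space $V_n$ of real trigonometric polynomials of degree at most 1 in each variable. Integrals are over the uniform probability measure unless another is named.

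We also treat the standard idealization of amplitude estimation (cf. [8]). In a *phase query*, an algorithm with a quantum memory names a classical setting $x$, and the gate $\operatorname{diag}(1,e^{if(x)})$ is applied to one of its qubits. Throughout, we put
$$r=2\ \text{ for sample queries},\qquad r=1\ \text{ for phase queries}.$$

**Definition 1.** Fix $\alpha\in(0,\frac12]$; implied constants may depend on it. An algorithm *trains* a family $\mathcal C\subset\mathcal F_n$ if, for every $f\in\mathcal C$, with probability at least $2/3$ it outputs an $x^*$ with $f(x^*)\ge\max f-\alpha$. For positive integers $m,k$, it has *budget* $(m,k)$ if it visits at most $m$ distinct settings and makes at most $km$ queries in total.

As in [1], the algorithm knows $\mathcal C$ and has unlimited computing power. It may distribute its queries unevenly and adaptively.

The answer is expressed through a problem in one variable. For $t\in[0,1]$ and $p\ge0$, let
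$$h_t(x)=1-t+t\cos2\pi x,\qquad C(p)=\sup_{t}\Bigl(\int|h_t|^p\Bigr)^{-1},$$
with $C(0)=1$, and define
$$S_n(k)=\sup_{0\le p\le r}\ k^{-p/r}\,C(p)^n .$$

**Theorem 2.** *The following hold for all $n$ and $k$, both for sample queries and for phase queries.*

*(a) Every finite family $\mathcal C\subset\mathcal F_n$ can be trained by a non-adaptive algorithm with a budget $(m,k)$, where*
$$m\le e^{O(\sqrt n)}\,\ln(3|\mathcal C|)\;S_n(k).$$

*(b) There is a family of $(12n)^n$ circuits, each on $n$ unentangled qubits, such that every algorithm which trains it with budget $(m,k)$ has $m\ge S_n(k)/100$.*

Call a sequence of families *small* if $\ln|\mathcal C_n|\le e^{o(n)}$. The set of all circuits with subexponentially many gates from a finite gate set is an example. For small families the two bounds match up to a factor $e^{o(n)}$, and both ends of the trade-off are explicit. Let $\xi=0.739\ldots$ be the solution of $\cos\xi=\xi$.

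**Corollary 3.** *In the worst case over small families:*

*(a) With no limit on settings, training takes $3^{n+o(n)}$ sample queries, or $(\pi/2\xi)^{n+o(n)}=(2.125\ldots)^{n+o(n)}$ phase queries.*

*(b) With $e^{o(n)}$ settings, $16^{n+o(n)}$ sample queries or $4^{n+o(n)}$ phase queries suffice. With any smaller base, exponentially many settings are needed.*

So the power of an evaluation query is reached, up to subexponential factors, at $16^n$ runs, that is, at $2n$ binary digits of accuracy. Also, amplitude estimation at classical settings gains less than the usual square root.

The restriction on the family cannot be dropped. An evaluation query simulates any number of sample or phase queries at its setting, so the lower bounds in the next theorem apply to settings however many runs are allowed.

**Theorem 4.** *Consider training all of $\mathcal F_n$ with evaluation queries.*

*(a) Deterministic algorithms need at least $(1-\alpha^2)3^n-1$ queries.*

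*(b) Randomized algorithms need $\Omega(2^n/n)$ queries.*

*(c) There is a randomized algorithm with $O(n^5(5/2)^n)$ queries. With probability at least $2/3$, it even approximates $f$ to within $\alpha$ on all of $\mathbb T^n$.*

We do not close the gap between (b) and (c).

Exponential lower bounds for training have appeared since [1] for gradient-free optimizers [2] and in statistical query models [3]. They do not identify the optimal base or its dependence on the number of settings. Gan et al. [4] study inputs versus shots, but for learning with small average error, which does not locate a narrow maximum. Methods with uniform guarantees [5, 6] evaluate the circuit on a full interpolation grid, which has $3^n$ points in our model. Theorem 4 shows that this count is optimal, up to a constant, for deterministic methods, and exponentially too large for randomized ones. Wesołowski, Eisert and Pira [7] prove speed limits for parameters held in superposition, a different model from ours.

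The numbers $C(p)^{1/p}$ are classical Nikolskii constants, studied for $p=1$ by Geronimus and Taikov (see [9]), and we claim no novelty for their values. The relation between Nikolskii and Remez inequalities is developed in [10]. Our main tool is an inequality of this kind which is sharp in high dimension.

*Plan.* Section 2 proves that inequality. Section 3 derives Theorem 2 and Corollary 3, and Section 4 proves Theorem 4. Section 5 lists open questions. Routine computations are in the appendix.

## 2 Plateaus cannot be too flat

The following facts about one variable are verified in Appendix A.

**Lemma 5.**

1. *Every nonzero $u\in V_1$ equals $\pm\|u\|_\infty\, h_t(\cdot-a)$ for some $t$ and $a$.*
2. *For all $t$, we have $\int\ln^2|h_t|\le6$.*
3. *$C$ is nondecreasing, $C(p)\le4^p$, and $C(p)^{1/p}\to4$ as $p\downarrow0$.*
4. *$C(2)=3$ and $C(1)=\pi/2\xi$.*

The information which $k$ queries at a random setting carry about a difference $g=f-f'$ will be measured by $\int\min(1,k|g|^r)$. Here is how small that can be.

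**Lemma 6 (plateau inequality).** *For all $k\ge1$ and all $g\in V_n$ with $\|g\|_\infty=1$,*
$$\int\min(1,k|g|^r)\ \ge\ \frac{e^{-3r\sqrt n}}{S_n(k)}.$$

Apart from the numerator this is best possible. Indeed $\min(1,u)\le u^{p/r}$, so the infimum of the left side over the products $g=\prod_jh_t(x_j)$ is at most $1/S_n(k)$.

Before the proof, a word on the difficulty. Integrating one variable at a time gives $\int|g|^p\ge C(p)^{-n}$ for each $p$. But that moment might come from values above the cut-off. For a product one would choose the right $p$ and apply the law of large numbers. A general $g$, however, can change its shape in $x_j$ according to $x_1,\dots,x_{j-1}$. We treat this as a game in which $g$ picks the shapes and we adjust $p$ after every coordinate. The strategy is that of Blackwell approachability [11], implemented by online gradient ascent [12].

*Proof of Lemma 6.* By Lemma 5(3), $S_n(k)=1$ for $k\ge4^{rn}$, so we may assume $k\le4^{rn}$. Write $k=e^{r\beta n}$ and $S_n(k)=e^{\gamma n}$. Then $0\le\beta\le\ln4$ and
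$$\ln C(p)\le\gamma+p\beta\qquad(0\le p\le r).\tag{1}$$
After a translation, $|g(0)|=1$. We draw a random point $X$ coordinate by coordinate, starting with $p_1=0$ and using the step size $\eta=r/(3\sqrt n)$.

Given $X_1,\dots,X_{j-1}$, consider
$$u_j(y)=\frac{g(X_1,\dots,X_{j-1},y,0,\dots,0)}{g(X_1,\dots,X_{j-1},0,0,\dots,0)}.$$
Then $u_j\in V_1$ and $u_j(0)=1$. By Lemma 5(1), $|u_j|\ge v_j:=|h_{t_j}(\cdot-a_j)|$ for some $t_j,a_j$. Draw $X_j$ from the density $q_j=v_j^{p_j}/\int v_j^{p_j}$. Almost surely $v_j(X_j)>0$, so the next denominator is nonzero. Put
$$y_j=-\ln v_j(X_j)-\beta,$$
and let $p_{j+1}$ be the point of $[0,r]$ nearest to $p_j+\eta y_j$.

Let $Y=\sum_jy_j$ and $Y_+=\max(Y,0)$, and let $q$ be the joint density of $X$. Since $|g(X)|=\prod_j|u_j(X_j)|\ge e^{-Y-\beta n}$, we have
$$\min(1,k|g(X)|^r)\ge e^{-rY_+}.\tag{2}$$
By (1), $\ln q_j(X_j)\le-p_j(y_j+\beta)+\ln C(p_j)\le\gamma-p_jy_j$. Hence
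$$\ln q(X)\le\gamma n-\sum_jp_jy_j.\tag{3}$$
For every $p\in[0,r]$, the update rule gives
$$(p_{j+1}-p)^2\le(p_j-p)^2+2\eta(p_j-p)y_j+\eta^2y_j^2 .$$
Sum over $j$, and take $p=r$ if $Y>0$ and $p=0$ otherwise. This yields
$$rY_+-\sum_jp_jy_j\ \le\ \frac{r^2}{2\eta}+\frac\eta2\sum_jy_j^2=:R.\tag{4}$$

As functions of $v_j\in(0,1]$, the weight $v_j^{p_j}$ is nondecreasing and $\ln^2v_j$ is decreasing. Chebyshev's association inequality therefore gives $\int q_j\ln^2v_j\le\int\ln^2v_j\le6$. Since $y_j$ is a difference of two nonnegative numbers, $\mathbb Ey_j^2\le6+\beta^2\le9$. Thus $\mathbb ER\le3r\sqrt n$.

Combining (2), (3) and (4) with Jensen's inequality,
$$\int\min(1,k|g|^r)\ \ge\ \mathbb E\,\frac{e^{-rY_+}}{q(X)}\ \ge\ \mathbb E\,e^{-\gamma n-R}\ \ge\ e^{-\gamma n-3r\sqrt n}.\qquad\square$$

## 3 Runs can be traded for settings

### 3.1 From the plateau inequality to a training algorithm

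*Proof of Theorem 2(a).* We may again assume $k\le4^{rn}$. The algorithm collects data at independent uniform settings, finds a maximum likelihood estimate $\tilde f\in\mathcal C$, and outputs a maximizer of $\tilde f$. It succeeds if $\|f-\tilde f\|_\infty\le\alpha/2$.

The *affinity* of two distributions $P,P'$ is $\int\sqrt{dP\,dP'}$. It is multiplicative over independent experiments. By Markov's inequality, it bounds the probability under $P$ that the likelihood of $P'$ is at least that of $P$. For two $\pm1$ variables with means $a$ and $b$, it is at most $\sqrt{1-(a-b)^2/4}\le e^{-(a-b)^2/8}$.

So it suffices to make the affinity between the data for $f$ and for $f'$ at most $1/(3|\mathcal C|)$ whenever $g=f-f'$ has $\|g\|_\infty>\alpha/2$. For such $g$, Lemma 6 gives
$$\int\min(1,k|g|^r)\ \ge\ \delta:=(\alpha/2)^r\,e^{-3r\sqrt n}/S_n(k).$$
Let $\ell=\lceil40\ln(3|\mathcal C|)/\delta\rceil$.

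*Sample queries.* Make $k$ runs at each of $\ell$ settings. Since $1-e^{-u/8}\ge\min(1,u)/9$, the affinity is at most
$$\Bigl(\int e^{-kg^2/8}\Bigr)^\ell\le(1-\delta/9)^\ell\le\frac1{3|\mathcal C|}.$$

*Phase queries.* Let $L=\lceil\log_2(2k/\delta)\rceil$. Then $L=O(n)$ and $2^L\le k\ell$. For $j=0,\dots,L$, draw
$$\ell_j=\lceil\ell\min(1,k2^{-j})\rceil\le2\ell\min(1,k2^{-j})$$
settings. At each of them, prepare two copies of $|+\rangle$ and apply $2^j$ phase queries to each. Measure one in the Pauli basis $\mathsf X$ and the other in $\mathsf Y$. This fits the budget $(4\ell(L+1),k)$.

The two outcomes have means $\cos(2^jf(x))$ and $\sin(2^jf(x))$. Their affinity is thus at most $\exp(-\frac12\sin^2(2^{j-1}g(x)))$, which is below $0.9$ on the set $A_j=\{1<2^j|g|\le2\}$. These sets partition $\{|g|>2^{-L}\}$, and $k2^{-L}\le\delta/2$. Writing $|A_j|$ for the measure of $A_j$, we get
$$\sum_j\ell_j|A_j|\ \ge\ \frac\ell2\int_{|g|>2^{-L}}\min(1,k|g|)\ \ge\ \frac{\ell\delta}4 .$$
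The total affinity is at most $\prod_j(1-|A_j|/10)^{\ell_j}\le e^{-\ell\delta/40}\le1/(3|\mathcal C|)$. $\square$

### 3.2 A hardest family of PQCs

Rotating $|0\rangle$ by $e^{-\pi ixH}$, with $H=\sqrt t\,\mathsf X+\sqrt{1-t}\,\mathsf Z$, and measuring $\mathsf Z$ gives the expectation value $h_t(x)$. With $n$ such qubits, fixed offsets and the observable $\mathsf Z^{\otimes n}$, we obtain
$$f_a(x)=\prod_{j=1}^nh_t(x_j-a_j),\qquad a\in\bigl(\tfrac1{12n}\mathbb Z/\mathbb Z\bigr)^n .$$
The maximum is $f_a(a)=1$. The circuits of [1] are the case $t=2/3$, with a coarser grid of offsets.

Write $S=S_n(k)$. We may assume $S>100$, since otherwise Theorem 2(b) is trivial. Choose $p\in(0,r]$ and $t$ such that $k^{-p/r}(\int|h_t|^p)^{-n}\ge S/2$.

**Lemma 7.** *If $a$ is uniform on the grid, then $\mathbb E_a|f_a(x)|^p\le6k^{-p/r}/S$ for every $x$.*

*Proof.* The function $|h_t|^p$ has total variation at most 4, so its average over any shifted grid of $12n$ points exceeds its integral by at most $1/(3n)$. Moreover $\int|h_t|^p\ge\int h_t^2\ge1/3$. Hence
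$$\mathbb E_a|f_a(x)|^p\le(1+1/n)^n\Bigl(\int|h_t|^p\Bigr)^n\le2e\,k^{-p/r}/S.\qquad\square$$

### 3.3 Conclusion of the proof of Theorem 2

*Proof of Theorem 2(b).* Suppose that an algorithm $\mathsf A$ has budget $(m,k)$ with $m<S/100$. By adding counters, we may assume that it keeps to its budget on every input. As in [1], we compare it with a run on a flat function.

Run $\mathsf A$ on the zero function, and denote expectation over this run by $\mathbb E_0$. Let $x^1,x^2,\dots$ be the distinct settings visited and $T_i$ the number of queries at $x^i$. Define
$$W_a=\sum_i\min\bigl(1,\,T_i|f_a(x^i)|^r\bigr),\qquad w_a=\mathbb E_0W_a .$$
This run is independent of $a$. From $\min(1,u)\le u^{p/r}$, Lemma 7, concavity and $\sum_iT_i\le km$, we obtain
$$\mathbb E_aw_a\le\frac6S\,\mathbb E_0\sum_i(T_i/k)^{p/r}\le\frac{6m}S\le0.06 .\tag{5}$$

Let $\mathsf A_a$ be the algorithm which follows $\mathsf A$, but aborts just before a query that would raise the number of queries at some setting $x$ above $\frac12|f_a(x)|^{-r}$. On the zero function, it aborts with probability at most $\mathbb P(W_a>\frac12)\le2w_a$. Also, the sum of $|f_a(x)|^r$ over its queries is at most $W_a$.

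We claim that the output distributions of $\mathsf A_a$ on $0$ and on $f_a$ have total variation distance at most $w_a+\sqrt{w_a/2}$.

- *Sample queries.* Every query has $f_a(x)^2\le\frac12$, so it contributes $-\frac12\ln(1-f_a(x)^2)\le f_a(x)^2$ to the relative entropy. The chain rule and Pinsker's inequality bound the distance by $\sqrt{w_a/2}$.
- *Phase queries.* We use the hybrid argument [13]. Answer the first $j-1$ queries according to $0$, and those after the $j$th according to $f_a$. The $j$th setting $x$ is classical and distributed as in the run on $0$. Switching the $j$th query from $0$ to $f_a$ therefore changes the final state by at most $\mathbb E_0|e^{if_a(x)}-1|\le\mathbb E_0|f_a(x)|$ in trace distance. The sum over $j$ is at most $w_a$.

If $\mathsf A$ succeeds on $f_a$, then $\mathsf A_a$ either aborts or outputs a point with $f_a(x^*)\ge\frac12$. For each fixed $x^*$, Lemma 7 and Markov's inequality give $\mathbb P_a(f_a(x^*)\ge\frac12)\le24/S$. By (5), the success probability of $\mathsf A$, averaged over $a$, is at most
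$$\frac{24}S+3\cdot0.06+\sqrt{0.03}<0.6<\frac23 .$$
So $\mathsf A$ does not train the family. $\square$

*Proof of Corollary 3.* The families in Theorem 2(b) are small. An algorithm with $T$ queries has budget $(T,1)$, and $S_n(1)=C(r)^n$. Part (a) now follows from Lemma 5(4).

For (b), note that $S_n(4^{rn})=1$. If $1\le b<4$, Lemma 5(3) gives a $p\in(0,r]$ with $C(p)>b^p$. An algorithm with $m$ settings and at most $b^{rn}$ queries has budget $(m,\lceil b^{rn}\rceil)$, so $m\ge(C(p)/b^p)^n/200$. $\square$

*Notes about Theorem 2.* The lower bound holds on average over the family, as the one in [1] does. In the worst case, neither adaptivity nor entanglement within the circuit affects the exponent. The circuits of [1] are extremal for sample queries with $k=1$, and tilting their rotation axis gives extremal circuits everywhere else.

## 4 Evaluation queries are not omnipotent

We need three facts about $\mathcal F_n$, proved in Appendix B. For $x\in\mathbb T^n$, let $v(x)=(e^{2\pi iu\cdot x})_{u\in\{0,1\}^n}$, and let $P_x$ be the probability vector on $\{0,1\}^n$ given by $P_x(b)=\prod_j\cos^2\pi(x_j-b_j/2)$.

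**Lemma 8.**

1. *If $f\in V_n$ and $\sum_s|\hat f(s)|\le1$, then $f\in\mathcal F_n$.*
2. *If $w\in[-1,1]^{\{0,1\}^n}$, then $f_w(x)=\langle P_x,w\rangle$ is in $\mathcal F_n$.*
3. *If $f\in\mathcal F_n$, then $(1+f(x))/2=\|Av(x)\|^2$ for some matrix $A$.*

### 4.1 The lower bounds

*Proof of Theorem 4(a).* Run the algorithm on the zero function, and suppose that it makes $m<3^n-1$ queries. Let $W\subset V_n$ consist of the functions which vanish at the query points and at the output point. Then $\dim W\ge3^n-m-1$.

For an $L^2$-orthonormal basis $(g_i)$ of $W$, there is a point $z$ with $\sum_ig_i(z)^2\ge\dim W$. Normalizing $\sum_ig_i(z)g_i$ gives a $g\in W$ with $\|g\|_2=1$ and $g(z)\ge\sqrt{\dim W}$. By Cauchy–Schwarz and Lemma 8(1), $f=3^{-n/2}g$ is in $\mathcal F_n$.

On $f$ the algorithm receives the same answers, so it outputs a zero of $f$. Hence $\alpha^2\ge f(z)^2\ge1-(m+1)3^{-n}$. $\square$

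*Proof of Theorem 4(b).* We hide a spike in Gaussian noise, as is done in adaptive sensing [14]. Let $B$ be uniform in $\{0,1\}^n$ and $e_B$ the corresponding unit vector. Let $G$ be an independent standard Gaussian vector, and put
$$w=0.9\,e_B+\sigma G,\qquad\sigma^2=1/(400n).$$
Except with probability $2^{n+1}e^{-2n}$, we have $\|\sigma G\|_\infty\le0.1$. In that case $f_w\in\mathcal F_n$ and $f_w(B/2)\ge0.8$. Success then requires $f_w(x^*)\ge0.3$, and hence $P_{x^*}(B)\ge2/9$. For a given $x^*$, at most four values of $B$ satisfy this.

Fix the internal randomness of an algorithm which makes at most $m$ queries, whatever the answers. Each query reveals a linear functional of $w$. By Gram–Schmidt, we may regard the algorithm as observing $\langle u_i,w\rangle$ for at most $m$ adaptively chosen orthonormal vectors $u_i$. Given the past and $B=b$, the $i$th observation is Gaussian with mean $0.9\,u_i(b)$ and variance $\sigma^2$.

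Compare this with the run on $w=\sigma G$, and write $\mathbb E_0$ for expectation over that run. The relative entropy of that run with respect to the run with $B=b$ is at most $\mathbb E_0\sum_iu_i(b)^2/(2\sigma^2)$. Its average over $b$ is at most $200\,nm2^{-n}$. By Pinsker's inequality,
$$\mathbb P\bigl(P_{x^*}(B)\ge2/9\bigr)\le4\cdot2^{-n}+\sqrt{100\,nm2^{-n}}.$$
For a training algorithm the left side is at least $2/3-o(1)$, so $m=\Omega(2^n/n)$. $\square$

### 4.2 PQCs have low entropy

Let $\Gamma$ be the grid with $\lceil2\pi n/\alpha\rceil$ equally spaced points in each coordinate, so that $\ln|\Gamma|=O(n^2)$. Bernstein's inequality $\|\partial_jg\|_\infty\le2\pi\|g\|_\infty$ shows that, for $g\in V_n$ and a grid point $z$ nearest to $x$,
$$|g(x)-g(z)|\le\tfrac\alpha2\|g\|_\infty.\tag{6}$$
In particular $\|g\|_\infty\le2\max_\Gamma|g|$.

The next lemma is where it matters that $f$ comes from a circuit: at a coarse scale, it has about $2^n$ degrees of freedom.

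**Lemma 9.** *For $2^{-n-2}\le\varepsilon\le1$, there is a set $\mathcal N_\varepsilon\subset V_n$ with $\ln|\mathcal N_\varepsilon|=O(n^32^n/\varepsilon^2)$ such that every $f\in\mathcal F_n$ is within $\varepsilon$ of $\mathcal N_\varepsilon$ in the uniform norm.*

*Proof.* Let $\theta=\varepsilon/12$, and write $F=(1+f)/2=\|Av\|^2$. Apply the Johnson–Lindenstrauss lemma [15] to the real and imaginary parts of the vectors $Av(z)$, $z\in\Gamma$. It gives a real matrix $J$ with $d=O(\theta^{-2}\ln|\Gamma|)$ rows which preserves their squared norms up to factors $1\pm\theta$.

Then $\tilde F=\|JAv\|^2\in V_n$ is within $\theta$ of $F$ on $\Gamma$, and hence within $2\theta$ everywhere. The Frobenius norm of $JA$ satisfies $\|JA\|_{\mathrm F}^2=\int\tilde F\le3$.

The Frobenius ball of radius 2 in $\mathbb C^{d\times2^n}$ has a $\theta2^{-n}$-net of size at most $(5\cdot2^n/\theta)^{2d2^n}$. Since $\|v(x)\|^2=2^n$, replacing $JA$ by a nearest net point $M$ changes $\tilde F$ by at most $4\theta$. So $2\|Mv\|^2-1$ is within $12\theta$ of $f$. $\square$

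Say that $g$ *fits* $f$ at $x$ if $|f(x)-g(x)|\le2^{-n-2}$.

**Lemma 10.** *Let $f\in\mathcal F_n$ and $m\le8^n$, and draw $m$ independent points from an arbitrary probability measure $\mu$ on $\mathbb T^n$. With probability at least $3/4$, every $g\in\mathcal F_n$ which fits $f$ at these points satisfies*
$$\int(f-g)^2\,d\mu=O(n^42^n/m).$$

*Proof.* We apply Occam's razor [16] at each scale $\varepsilon\in\{1,2^{-1},\dots,2^{-n}\}$. By a union bound, with probability at least $3/4$ the following holds for all these $\varepsilon$ and all $g'\in\mathcal N_{\varepsilon/4}$: if the set $\{|f-g'|>\varepsilon/2\}$ contains no sample point, then its $\mu$-measure is at most $\ln(4(n+1)|\mathcal N_{\varepsilon/4}|)/m$.

Given $g$, take $g'\in\mathcal N_{\varepsilon/4}$ within $\varepsilon/4$ of it. The set just described contains $\{|f-g|>\varepsilon\}$ and no sample point. Hence $\mu(|f-g|>\varepsilon)=O(n^32^n/(\varepsilon^2m))$. Since $|f-g|\le2$,
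$$\int(f-g)^2d\mu\le4^{-n}+\sum_\varepsilon4\varepsilon^2\,\mu(|f-g|>\varepsilon)=O(n^42^n/m).\qquad\square$$

### 4.3 Conclusion of the proof of Theorem 4

A small mean square error can still hide a peak. To find it, we use the fitted $g$ as a control variate and recover $f-g$ by Monte Carlo integration against a reproducing kernel. Let
$$\phi(y)=1+2\cos2\pi y-\tfrac12\cos4\pi y=\tfrac52-(1-\cos2\pi y)^2,\qquad\Phi(x)=\prod_j\phi(x_j).$$
The Fourier coefficients of $\phi$ at $0$ and $\pm1$ equal 1. So, for all $u\in V_n$ and all $z$,
$$\int\Phi(x-z)u(x)\,dx=u(z),\qquad\|\Phi\|_\infty=(5/2)^n,\qquad\int\Phi^2=(25/8)^n .$$
The extra harmonic in $\phi$ is there to lower the supremum, which for the Dirichlet kernel would be $3^n$.

One fit need not be good near every $z$. We therefore refit on the unresolved points, as in collaborative learning [17]. Put $s=n+\ln|\Gamma|$ and $m=\lceil Kn^3(5/2)^n\rceil$, where $K=K(\alpha)$ is a large constant. We may assume that $n$ is large, since $3^n$ evaluations always determine $f$.

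> **Algorithm (Fit-and-Correct).** Start with $U=\Gamma$. Repeat the following at most $20\lceil1+\log_2|\Gamma|\rceil$ times, stopping when $U$ is empty.
>
> 1. Evaluate $f$ at $m$ independent points from the measure $\mu_U$ with density $(8/25)^n|U|^{-1}\sum_{z\in U}\Phi(x-z)^2$.
> 2. Let $g$ be the first function, in a fixed countable dense subset of $\mathcal F_n$, which fits $f$ at these points.
> 3. Evaluate $f$ at $m$ new independent uniform points $X_i$. For $z\in U$, let $M_1(z)$ be the average of the numbers $\Phi(X_i-z)(f-g)(X_i)$, and $M_2(z)$ the average of their squares.
> 4. For each $z\in U$ with
> $$\sqrt{2sM_2(z)/m}+12(5/2)^ns/m\le\alpha/4,$$
> set $\tilde f(z)=g(z)+M_1(z)$ and remove $z$ from $U$.
>
> If $U$ is empty, output a maximizer of $\tilde f$ on $\Gamma$.

*Proof of Theorem 4(c).* The algorithm makes $O(n^5(5/2)^n)$ queries.

*The recorded values are accurate.* We use the empirical Bernstein inequality [18, Theorem 1]. It concerns $m$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat\sigma^2$ (normalized by $m$). With probability at least $1-3e^{-s}$, their average is within $\sqrt{2s\hat\sigma^2/m}+3bs/m$ of their mean.

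Given everything before Step 3, our variables have mean $(f-g)(z)$, with $b=4(5/2)^n$ and $\hat\sigma^2\le M_2(z)$. Take a union bound over grid points and rounds. Except with probability $O(n^2e^{-n})$, every recorded value satisfies $|\tilde f(z)-f(z)|\le\alpha/4$.

*The set $U$ is exhausted.* Condition on the earlier rounds. With probability at least $3/4$, the conclusion of Lemma 10 holds for $\mu_U$. In that case, the expectation over Step 3 satisfies
$$\mathbb E\,\frac1{|U|}\sum_{z\in U}M_2(z)=\Bigl(\frac{25}8\Bigr)^n\int(f-g)^2d\mu_U=O\Bigl(\frac{n^4(25/4)^n}m\Bigr).$$
By Markov's inequality, with probability at least $3/4$ the average of $M_2$ over $U$ is at most four times this bound. Then at least half of the points $z\in U$ have $M_2(z)$ at most eight times the bound.

Since $s=O(n^2)$ and $m^2\ge K^2n^6(25/4)^n$, the left side of the test in Step 4 is $O(1/K)$ for these points. They pass if $K$ is large. Thus each round removes at least half of $U$ with probability at least $1/2$. The expected number of rounds needed is at most $2\lceil1+\log_2|\Gamma|\rceil$, so $U$ ends up empty with probability at least $0.9$.

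When both events occur, (6) shows that the output is within $\alpha/2+2\cdot\alpha/4=\alpha$ of optimal. Extending $\tilde f$ by nearest grid points gives the uniform approximation. $\square$

## 5 Outlook

The main open question is the exponential rate for randomized evaluation queries on all of $\mathcal F_n$, whose base Theorem 4 places between $2$ and $5/2$. A related problem is to find the trade-off of Theorem 2 for families whose description length is itself exponential. We also do not know whether the factor $e^{-3r\sqrt n}$ in Lemma 6 can be replaced by an inverse polynomial.

## Appendix

### A. Proof of Lemma 5

(1) Up to sign, $u=A+B\cos2\pi(\cdot-a)$ with $A,B\ge0$. Take $t=B/(A+B)$.

(2) The function $e^{2\pi ix}h_t(x)$ is a polynomial of degree at most 2 in $e^{2\pi ix}$. Factoring it gives
$$|h_t(x)|=c\,|1-z_1e^{2\pi ix}|\,|1-z_2e^{2\pi ix}|\qquad\text{with }|z_1|,|z_2|\le1 .$$
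From $h_t(0)=1$ we get $c\ge1/4$. By its Fourier series, each $\ln|1-z_le^{2\pi ix}|$ has mean 0 and second moment at most $\frac12\sum_jj^{-2}=\pi^2/12$. Hence $\int\ln|h_t|=\ln c\in[-\ln4,0]$, and $\int\ln^2|h_t|\le\ln^24+\pi^2/3<6$.

(3) Monotonicity follows from $|h_t|\le1$. By Jensen's inequality, $\int|h_t|^p\ge c^p\ge4^{-p}$. For $h_{1/2}=\frac14|1+e^{2\pi ix}|^2$ we have $c=1/4$, and $(\int|h_{1/2}|^p)^{1/p}$ tends to this geometric mean as $p\downarrow0$.

(4) The integral $\int h_t^2=(1-t)^2+t^2/2$ has its minimum $1/3$ at $t=2/3$.

For $p=1$, define $\chi$ on $[-\frac12,\frac12]$ to be $1$ where $|2\pi x|<\pi/2+\xi$, and $-1$ elsewhere. Then $\int\chi=2\xi/\pi$ and $\int\chi\cos2\pi x=2\cos\xi/\pi=2\xi/\pi$. So $\int|h_t|\ge\int\chi h_t=2\xi/\pi$ for all $t$. Equality holds for $t=1/(1+\sin\xi)$, where $\chi$ is the sign of $h_t$. $\square$

### B. Proof of Lemma 8

(1) For each $s\in\{-1,0,1\}^n$, with probability $|\hat f(s)|$, write $s$ into a register and prepare a qubit in the state $(|0\rangle+e^{i\arg\hat f(s)}|1\rangle)/\sqrt2$. With the remaining probability, prepare the qubit in $|0\rangle$. Controlled by the register, let $H_j$ act on the qubit as $s_j\mathsf Z$ if $s_j\neq0$, and as the identity otherwise. Measuring $\mathsf X$ gives
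$$\sum_s|\hat f(s)|\cos\bigl(2\pi s\cdot x+\arg\hat f(s)\bigr)=f(x).$$

(2) Apply $e^{-\pi ix_j\mathsf X}$ to the $j$th qubit of $|0\dots0\rangle$, for each $j$, and measure all qubits. The result is $b$ with probability $P_x(b)$. Then output a sign with mean $w_b$.

(3) Replace the fixed operations by isometries on a larger space. Then $(1+f(x))/2$ is the squared norm of the projection of the final state vector onto the outcome $+1$. If $\Pi_j^\pm$ are the spectral projections of $H_j$, then
$$e^{-\pi ix_jH_j}=e^{-\pi ix_j}\bigl(\Pi_j^++e^{2\pi ix_j}\Pi_j^-\bigr).$$
Multiplying out shows that the projected vector equals $Av(x)$ for a fixed matrix $A$, up to a global phase. $\square$
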